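\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\vps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Sharpness of square integrability of optimal strategies]
{Optimal strategies in diffusion markets with measurable coefficients:
sharpness of square integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider power utility maximization in uniformly elliptic diffusion
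markets with bounded measurable coefficients and a unique strong solution of
the state equation. Mania and Tevzadze proved that the value function then
has generalized first derivatives, which are square integrable along the
state process and determine the optimal strategy. We show that the exponent
two cannot be raised in this class of markets and that the derivatives need
not be Sobolev derivatives. For given $p,\vps\in(0,1)$ we construct such a
market, with one stock, one factor, time-dependent volatilities and
ellipticity constant $e^{C/\vps}$, in which the optimal proportion for the
utility $x^p$ almost surely belongs to $L^{2+\vps}$ on no time interval. On
no open set is the optimal feedback in $L^\vps$ or the value function of
bounded variation. In this market the utility lost by bounding the
proportion by $n$, or by revising it only at $n$ equidistant dates, is not
$O(n^{-\theta})$ for any $\theta>\vps$.

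\bigskip

\noindent{\bf 2020 Mathematics Subject Classification}: 91G10, 60H30, 35K10,
35B65.

\noindent{\bf Key words and phrases}: Utility maximization, Bellman
equation, measurable coefficients, generalized derivative, pathwise
uniqueness, incomplete markets.
\end{abstract}

\maketitle

\section{Introduction}

An investor who starts with unit capital and trades an asset with discounted
price $S$ up to a time $T$ faces the problem
\begin{equation}\label{pr}
\text{to maximize}\quad E[U(X_T)]\quad\text{over all nonnegative wealth
processes }X.
\end{equation}
We take $U(x)=x^p$, $p\in(0,1)$, and describe a strategy by the proportion
$\pi_t$ of wealth held in the asset, so that $dX_t=X_t\pi_t\,dS_t/S_t$. In a
diffusion market with bounded coefficients this equation makes sense as soon
as $\pi$ is square integrable in time. To implement an optimal strategy one
would like to know more, since actual positions are bounded and are revised
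finitely often.

In the Black--Scholes model the optimal proportion is a constant, found by
Merton (1971). For incomplete markets the existence of an optimizer follows
from the duality theory of Kramkov and Schachermayer (1999), and Hu,
Imkeller and M\"uller (2005) describe it by a backward stochastic
differential equation. Factor models with regular coefficients were treated
by Zariphopoulou (2001) and Pham (2002). There the Merton proportion is
corrected by a hedging term, which contains the gradient of the solution of
the Bellman equation.

Mania and Tevzadze \cite{MT} derived a backward stochastic PDE for the value
function and applied it to diffusion markets without any regularity of the
coefficients. They assume only that the coefficients are bounded and
measurable, that the diffusion matrix is uniformly elliptic and that the
state equation has a unique strong solution. By Theorem 5.1 of \cite{MT} the
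value function then has first derivatives in the generalized sense of
Chitashvili and Mania (1996), and the usual formula for the optimal
proportion $\pi^*$ remains true. These derivatives are $L^2$-limits with
respect to the occupation measure of the state process. Thus the theorem
gives
\begin{equation}\label{L2}
E\int_0^T|\pi_t^*|^2dt<\infty .
\end{equation}

Our goal is to show that under these assumptions the exponent in \eqref{L2}
cannot be raised, and the occupation measure cannot be replaced by the
Lebesgue measure, even at the cost of lowering the exponent.

It is enough to consider one stock $S$ and one nontraded factor $R$,
\begin{equation}\label{mod}
\frac{dS_t}{S_t}=\frac12\sigma_1^2\,dt+\sigma_1\,dW^1_t,\qquad
dR_t=\sigma_2\,dW_t^2,
\end{equation}
where $\sigma_1,\sigma_2$ are functions of $t$ and $Y_t=(\log S_t,R_t)$.
The Merton proportion in this model is the constant $1/(2(1-p))$, so any
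irregularity of $\pi^*$ comes from the hedging term. Given
$p,\vps\in(0,1)$, we construct in Theorem \ref{main} volatilities which
satisfy all the assumptions above, are equal to one outside a set of density
less than $\vps$, and have the following properties.

1) For every initial point, almost surely,
\begin{equation}\label{i1}
\int_I|\pi_t^*|^{2+\vps}dt=\infty\qquad\text{for every time interval }I.
\end{equation}

2) The optimal feedback $\hat\pi$, for which $\pi^*_t=\hat\pi(t,Y_t)$,
satisfies
\begin{equation}\label{i2}
\int_O|\hat\pi(t,y)|^\vps\,dt\,dy=\infty\qquad\text{for every nonempty open
set }O.
\end{equation}

3) On no open set, and in none of its three variables, is the value function
H\"older continuous of order $\vps$ in the $L^1$-norm. In particular, it is
nowhere of bounded variation.

Property 1) yields lower bounds for expected utility. In Corollary
\ref{loss} we show that the loss caused by the restriction $|\pi|\le n$, or
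by keeping $\pi$ constant between $n$ equidistant dates, is not
$O(n^{-\theta})$ for any $\theta>\vps$.

The market depends on $p$ and $\vps$, and its coefficients depend on time.
Its ellipticity constant is $e^{C/\vps}$, where $C$ is an absolute constant.
We do not claim that this size is optimal, but in 3) some growth is forced
by the H\"older estimates of Krylov and Safonov (1980). Two state variables
are the fewest for which such a construction can work, since in one space
variable Kruzhkov (1967) bounded the derivative of the solution
independently of the smoothness of the coefficients.

The closest earlier examples concern linear equations in nondivergence form.
Safonov (1987) showed that the H\"older exponent of solutions of elliptic
equations in three variables can be arbitrarily small, and Silvestre (2022)
did the same for parabolic equations in two space variables. These solutions
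are singular at one point. Recently Le, Sun and Tran \cite{LST} constructed
a solution of a uniformly elliptic equation in three variables which is
smooth outside a closed null set and is not of bounded variation. These
results are not about the paths of the corresponding diffusion, whose law
need not even be unique when the coefficients are only measurable
(Nadirashvili (1997)). In comparison with \cite{LST}, our example is
parabolic and has two space variables, it is irregular on every open set,
its state equation is strongly well posed, and almost every path meets the
irregularity in every time interval.

One of our main tools is taken from \cite{LST}: three nested oscillations
multiply a saddle-shaped Hessian by a large factor on a fixed fraction of a
cube. Lemmas \ref{block} and \ref{casc} are a parabolic version of this
idea, with time as one of the three directions. Estimates of volume cannot
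give \eqref{i1}, because by \eqref{L2} and \eqref{i2} the diffusion spends
far less time where the gradient is large than volume would suggest. The
additional fact we need is Lemma \ref{hit}: the diffusion passes from one
scale of the construction to the next with a probability bounded below
independently of the amplification factor. To restart the construction
everywhere with the same ellipticity constant we use Lemma \ref{move}, a
lamination argument of the kind familiar from convex integration \cite{MS}.
Pathwise uniqueness is obtained from very fast approximation by Lipschitz
coefficients, the mechanism behind generic uniqueness theorems such as that
of Heunis (1986).

\section{The market model and auxiliary facts}

Let $W=(W^1,W^2)$ be a standard Brownian motion with augmented filtration
$(\cF_t)$. We write \eqref{mod} in the form
\begin{equation}\label{sde}
dY_t^i=\sigma_i(t,Y_t)\,dW_t^i,\quad i=1,2,\qquad S=e^{Y^1},\quad R=Y^2,
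\end{equation}
and consider the following conditions, which imply S1)--S3) of \cite{MT}:

\smallskip
{\bf A1)} $\sigma_1,\sigma_2$ are positive Borel functions on
$[0,T]\times\R^2$ and $\Lambda^{-1}\le\sigma_i^2\le\Lambda$;

{\bf A2)} for every initial point $(t_0,y_0)\in[0,T)\times\R^2$ system
\eqref{sde} has a strong solution, and pathwise uniqueness holds.
\smallskip

The value function $v(t_0,y_0)$ is the supremum of $EX_T^p$ over all
nonnegative wealth processes with $X_{t_0}=1$ in the market started at
$(t_0,y_0)$. If $\pi$ is predictable and $\int\pi_t^2dt<\infty$ a.s., the
wealth generated by the proportion $\pi$ is the Dol\'eans exponential
$X^\pi=\cE(\int\pi\,dS/S)$.

Points of $\R^3$ are written as $z=(z_0,z_1,z_2)=(t,y)$. We denote by
$e_0,e_1,e_2$ the standard basis, by $\partial_0,\partial_1,\partial_2$ the
partial derivatives and by $|\cdot|$ the maximum norm of a vector. A
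function or a set is called \emph{periodic} if it has period one in $y_1$
and in $y_2$. For a periodic set $\Gamma$ we denote by $|\Gamma|$ the
Lebesgue measure of $\Gamma\cap([0,T]\times[0,1]^2)$. Intervals always have
positive length.

For a given initial point put
$$
\cL=\partial_0+\tfrac12\sigma_1^2\partial_1^2+\tfrac12\sigma_2^2\partial_2^2,
\qquad \nu(\Gamma)=E\int_{t_0}^TI_\Gamma(t,Y_t)\,dt .
$$
In the variables $(t,y)$ Definition B of \cite{MT} reads as follows. A
function $v$ has \emph{generalized derivatives} $v_1,v_2$ and a generalized
$\cL v$ if there are functions $v^n\in C^{1,2}$ such that
$E\sup_t|(v^n-v)(t,Y_t)|\to0$, $\partial_iv^n\to v_i$ in $L^2(\nu)$ for
$i=1,2$, and $\cL v^n\to\cL v$ in $L^1(\nu)$. The Bellman equation and the
optimal feedback of \cite[Theorem 5.1]{MT} take the form
\begin{gather}
\cL v+\sigma_1^2F(v,v_1)=0,\quad v(T,\cdot)=1,\qquad
F(v,u)=\frac{p}{2(1-p)}\,\frac{(u+v/2)^2}{v},\label{bel}\\
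\hat\pi=\frac1{1-p}\Big(\frac12+\frac{v_1}{v}\Big).\label{fb}
\end{gather}
For the market constructed below we shall verify both formulas directly.

We shall choose the function $v$ first and then find volatilities for which
it solves \eqref{bel}. For smooth $u$ and smooth positive $v$ let
$$
Ju=\big(\partial_0u,\ \tfrac12\partial_1^2u,\ \tfrac12\partial_2^2u\big),
\qquad \cJ v=Jv+F(v,\partial_1v)\,e_1 .
$$
The equation in \eqref{bel} says that $\cJ v$ is orthogonal to
$(1,\sigma_1^2,\sigma_2^2)$. For $j=(j_0,j_1,j_2)\in\R^3$ let $j_{\max}$
and $j_{\min}$ be its largest and smallest coordinates, and for $K>1$ define
the open cones
$$
\cC=\{j:\ j_{\min}<0<j_{\max}\},\qquad
\cC_K=\{j\in\cC:\ K^{-1}<j_{\max}/|j_{\min}|<K\}.
$$

The next assertion is an explicit analogue of \cite[Lemma 2.2]{LST}.

\begin{lem}\label{sel}
There are locally Lipschitz functions $\alpha_1,\alpha_2:\cC\to(0,\infty)$
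such that $j_0+\alpha_1(j)j_1+\alpha_2(j)j_2=0$ and, for $i=1,2$ and every
$K>1$,

{\rm a)} $\alpha_i(j)=1$ if $j_0+j_1+j_2=0$;

{\rm b)} $(4K)^{-1}\le\alpha_i(j)\le4K$ if $j\in\cC_K$;

{\rm c)} $\alpha_i(j)\ge(4K)^{-1}$ if $|j|<K|j_0|$.
\end{lem}

\begin{proof}
Let $\Sigma=j_0+j_1+j_2$ and
$$
w_i=1+\frac{\Sigma^-j_i^+}{\sum_l(j_l^+)^2}
+\frac{\Sigma^+j_i^-}{\sum_l(j_l^-)^2},\qquad i=0,1,2.
$$
Then $\sum_iw_ij_i=\Sigma+\Sigma^--\Sigma^+=0$. Moreover,
$$
1\le w_i\le1+\frac{3|j|}{\min(j_{\max},|j_{\min}|)},\qquad
w_0\le1+\frac{3|j|}{|j_0|}\quad\text{if }j_0\ne0 .
$$
Hence $\alpha_i=w_i/w_0$ have the required properties.
\end{proof}

\begin{lem}\label{move}
Let $j,j'\in\cC_K$ and let $O\subset\R^3$ be a nonempty open set. There is
$\xi\in C_c^\infty(O)$ such that $j+J\xi\in\cC_K$ everywhere and $j+J\xi=j'$
on a nonempty open subset of $O$.
\end{lem}

\begin{proof}
Suppose first that $j'=j+ce_i$ and that the segment $[j,j']$ lies in
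$\cC_K$. For some $\eta>0$ the compact segment
$\{j+sce_i:-\eta\le s\le1\}$ also lies in $\cC_K$. Take a smooth function
$f:\R\to[-\eta,1]$ with period one and mean zero, equal to $1$ on an
interval. Integrating once if $i=0$ and twice otherwise, we find functions
$g_n$ of $z_i$ alone such that $Jg_n=cf(nz_i)e_i$, $g_n=O(1/n)$ and, when
$i\neq0$, also $\partial_ig_n=O(1/n)$. Let $\phi\in C_c^\infty(O)$,
$0\le\phi\le1$, be equal to $1$ on a cube. Then, uniformly in $z$,
$$
J(\phi g_n)=c\,\phi\,f(nz_i)\,e_i+O(1/n),
$$
and the error term vanishes inside the cube. So we may take $\xi=\phi g_n$
with $n$ large.

The set $\cC_K$ is connected. Indeed, the path $j-s(1,1,1)$, with $s$ going
from $0$ to $(j_{\max}+j_{\min})/2$, stays in $\cC_K$ and ends in the set
$\{j_{\max}=-j_{\min}>0\}\subset\cC_K$. This set is the cone over a closed
polygon made of six edges of the cube $[-1,1]^3$. Since $\cC_K$ is also
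open, any two of its points are joined in it by finitely many segments
parallel to the axes. We apply the first part to these segments one after
another, each time in the open set produced by the previous step, and add up
the resulting functions.
\end{proof}

\section{Amplification of the gradient}

The \emph{cell} of size $r$ with base point $(\bar t,\bar y)$ is the set
$$
Q=(\bar t,\bar t+r^2)\times\{y:|y-\bar y|<r\}.
$$
The unit cell $Q_0$ has size $1$ and base point $0$. For
$u\in C_c^\infty(Q_0)$ we put
$$
u_Q(t,y)=r^2u\big((t-\bar t)/r^2,\ (y-\bar y)/r\big),
$$
so that $Ju_Q$ and $Ju$ take the same values at corresponding points. We say
that a path $Y$ \emph{enters} $Q$ if $|Y_{\bar t}-\bar y|\le r/8$.

Let $j^*=(1,1,-1)$. We fix four functions once and for all. Constants which
depend only on them are called absolute.

1) $\zeta\in C_c^\infty((0,1)\times(-\frac12,\frac12))$ is a function of
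$(t,y_1)$, equal to $-y_1^2$ on $[\frac14,\frac34]\times[-\frac14,\frac14]$.
Put $b=1+\sup|\partial_0\zeta|$.

2) $g\in C_c^\infty((0,1))$ is a function of $t$ with $g'=b$ on the support
of $\zeta$. Thus $J(g+\zeta)=(b,-1,0)\in\cC_{b+1}$ on
$[\frac14,\frac34]\times[-\frac14,\frac14]\times\R$.

3) $\xi\in C_c^\infty((\frac12,\frac34)\times(-\frac14,\frac14)^2)$ is given
by Lemma \ref{move} for $j=(b,-1,0)$, $j'=j^*$ and $K=b+1$.

4) $\phi\in C_c^\infty((-1,1))$ satisfies $0\le\phi\le1$, and $\phi=1$ on
$[-\frac34,\frac34]$.

The function $\psi=g+\zeta+\xi$ satisfies $J\psi=j^*$ on a nonempty open
subset of $(\frac12,\frac34)\times(-\frac14,\frac14)^2$. Since
$\partial_1^2\psi$ and $\partial_2^2\psi$ do not vanish there, this subset
contains a cell $Q_*$ on which $|\partial_1\psi|$ and $|\partial_2\psi|$ are
bounded away from zero. Let $\kappa$ be its size and $(t_*,y_*)$ its base
point. Then $\frac12\le t_*<\frac34$ and $|y_*|+\kappa\le\frac14$.

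For $\delta\in(0,1)$ and an even integer $N\ge4$ define
$\chi\in C_c^\infty(Q_0)$ by
\begin{equation}\label{chi}
\begin{aligned}
\chi(t,y)=\delta\sum_{l=0}^{N^2-1}\Big[&\phi(y_1)\phi(y_2)\,g(N^2t-l)
+\phi(y_2)\sum_{|k_1|\le N/2}\zeta(N^2t-l,Ny_1-k_1)\\
&+\sum_{|k|\le N/2}\xi(N^2t-l,Ny-k)\Big],
\end{aligned}
\end{equation}
where $k=(k_1,k_2)\in\mathbb Z^2$. For $l$ and $k$ as in \eqref{chi}, the
compact sets
$$
\big\{\tfrac14\le N^2t-l\le\tfrac34,\ \ |Ny_1-k_1|\le\tfrac14,\ \
|y_2|\le\tfrac34\big\}
$$
are called the \emph{strips} of $Q_0$, and the cells
$\{(N^2t-l,Ny-k)\in Q_*\}$ are called its \emph{children}. The children with
$l=0$ are the \emph{first children}. The children are disjoint, have size
$\kappa/N$ and fill at least the fraction $\kappa^4$ of the volume of $Q_0$.
The strips and children of any other cell are defined by translation and
scaling. We write
$$
h=\delta N^2,\qquad H=1+h,\qquad \rho=\kappa/N,\qquad
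G=H\rho\ge\kappa\delta N .
$$

\begin{lem}\label{block}
There are absolute constants $K_0\ge5$ and $c,C>0$ such that the following
holds if $\delta$ is small enough and $\delta N$ is large enough. Put
$$
K=K_0h,\qquad \cA=\cC_{K_0}\cup\{j\in\cC_K:\ |j|<K_0|j_0|\}\subset\cC_K .
$$

{\rm a)} $j^*+J\chi\in\cA$ everywhere, and $j^*+J\chi\in\cC_{K_0}$ on the
strips.

{\rm b)} $|\chi|\le C\delta$ and $|\partial_i\chi|\le C\delta N$, $i=1,2$.

{\rm c)} On the children $j^*+J\chi=Hj^*$ and
$|\partial_i\chi|\ge c\delta N$, $i=1,2$.
\end{lem}

\begin{proof}
The translates of each of $g,\zeta,\xi$ in \eqref{chi} have disjoint
supports, which gives b). On a child $\chi=\delta\psi(N^2t-l,Ny-k)$, which
gives c). To prove a) put $j=j^*+J\chi$ and distinguish three cases. All
constants in them are absolute.

Outside the supports of the translates of $\zeta$ only the terms with $g$
are present, so
$$
|j_0|\le1+Ch,\qquad j_1=1+O(\delta),\qquad j_2=-1+O(\delta).
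$$
Let $\delta$ be so small that the terms $O(\delta)$, here and below, are at
most $\frac12$ in absolute value. If $|j_0|\le2$, then $j\in\cC_5$.
Otherwise $|j|=|j_0|$, and $j\in\cC_{K_0h}$ for a suitable $K_0$.

On the support of a translate of $\zeta$, but outside the strips, we have
$\phi(y_1)=1$ and the terms with $\xi$ vanish. Since
$g'+\partial_0\zeta\ge1$ on the support of $\zeta$,
$$
1+h\phi(y_2)\le j_0\le1+Ch,\qquad |j_1|\le1+Ch\phi(y_2),\qquad
j_2=-1+O(\delta).
$$
Again $j\in\cC_{K_0h}$ and $|j|<K_0j_0$ for a suitable $K_0$.

On the strips $j/h$ differs by $j^*/h$ from a value of $(b,-1,0)+J\xi$.
These values form a compact subset of $\cC_{b+1}$. Hence $j\in\cC_{b+1}$ for
large $h$, and it remains to take $K_0\ge b+1$.
\end{proof}

Let $\mathcal G_0=\{Q_0\}$ and let $\mathcal G_{d+1}$ consist of the
children of the cells of $\mathcal G_d$. We call $\mathcal G_d$ the $d$-th
\emph{generation}. It fills at least the fraction $\kappa^{4d}$ of $Q_0$.
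For $m\ge1$ put
$$
u^m=\sum_{d=0}^{m-1}H^d\sum_{Q\in\mathcal G_d}\chi_Q\in C_c^\infty(Q_0).
$$
The \emph{depth} of $z\in Q_0$ is the largest $d\le m$ such that $z$ lies in
a cell of $\mathcal G_d$.

\begin{lem}\label{casc}
Let $\delta$ be small enough and $\delta N$ large enough, independently of
$m$. Let $z$ have depth $d$ and $z\in Q\in\mathcal G_d$. Then at $z$, for
$i=1,2$,

{\rm a)} $|u^m|\le2C\delta$ and $|\partial_iu^m|\le2C\delta NH^{d/2}$;

{\rm b)} if $d<m$, then $j^*+Ju^m=H^d(j^*+J\chi_Q)$;

{\rm c)} if $d=m$, then $j^*+Ju^m=H^mj^*$ and $|\partial_iu^m|\ge G^{m-1}$.
\end{lem}

\begin{proof}
By Lemma \ref{block} c) the generations $0,\dots,d-1$ contribute
$h(1+H+\dots+H^{d-1})j^*=(H^d-1)j^*$ to $Ju^m(z)$. This proves both formulas
for $j^*+Ju^m$.

The term of generation $l$ is bounded by $C\delta(H\rho^2)^l$, and its
derivatives $\partial_1,\partial_2$ are bounded by $C\delta NG^l$. We have
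$H\rho^2\le2\delta\kappa^2\le\frac12$, hence $G^2\le H$, and we may assume
that $G\ge2$. Summing over $l\le d$ we obtain a). If $d=m$, then
$$
|\partial_iu^m|\ge\delta N\big(cG^{m-1}-2CG^{m-2}\big)\ge G^{m-1},
$$
provided that $G\ge4C/c$ and $c\delta N\ge2$.
\end{proof}

By Lemma \ref{sel}, volatilities obtained from values in $\cA$ are bounded
below by an absolute constant, although their squares may be of order
$\delta N^2$. On the strips they are also bounded above by an absolute
constant. The next lemma shows that these two facts are enough to lead the
diffusion into a child.

\begin{lem}\label{hit}
There is an absolute constant $\gamma>0$ such that the following holds for
all sufficiently small $\delta$ and all even $N\ge4$. Let $Q$ be a cell with
base point $(\bar t,\bar y)$ and let $Y$ solve \eqref{sde}. Assume that
$\sigma_i^2\le4K$ everywhere, $\sigma_i^2\ge(4K_0)^{-1}$ in $Q$, and
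$\sigma_i^2\le4K_0$ on the strips of $Q$ outside its children, $i=1,2$.
Then, on the event that $Y$ enters $Q$,
$$
P\big(Y\text{ enters one of the first children of }Q\,\big|\,
\cF_{\bar t}\big)\ge\gamma .
$$
\end{lem}

\begin{proof}
Let $r$ be the size of $Q$ and
$\bar Y_s=(N/r)(Y_{\bar t+sr^2/N^2}-\bar y)$, $0\le s\le1$. By Brownian
scaling $\bar Y$ is a martingale with the same volatilities as $Y$. We argue
conditionally on $\cF_{\bar t}$, on the event $|\bar Y_0|\le N/8$. By Doob's
inequality
\begin{equation}\label{doob}
P\Big(\sup_{s\le1}|\bar Y_s|>N/4\Big)\le2\cdot\frac{4K}{(N/8)^2}
=512K_0\delta .
\end{equation}

Let $\tau$ be the first time $s\ge\frac14$ at which $\bar Y^1_s$ is an
integer. By the Dambis--Dubins--Schwarz theorem, $\bar Y^1-\bar Y^1_{1/4}$
is after time $\frac14$ a time change of a Brownian motion $\widetilde W$.
If $\sup_{s\le1}|\bar Y_s|\le N/4$, then the path stays in $Q$, so the clock
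has advanced by at least $(32K_0)^{-1}$ at $s=\frac38$. If in addition
$\widetilde W$ reaches the level $1$ by the time $(32K_0)^{-1}$, then
$\tau\le\frac38$. The probability $p_0>0$ of this event for $\widetilde W$
is an absolute constant. For $512K_0\delta\le p_0/2$ we get from
\eqref{doob}
$$
P\big(\tau\le\tfrac38,\ |\bar Y_\tau|\le N/4\big)\ge p_0/2 .
$$

On the last event let $k\in\mathbb Z^2$ be a lattice point nearest to
$\bar Y_\tau$ in each coordinate. Then $k_1=\bar Y_\tau^1$ and $|k|\le N/2$.
Consider the uniform motion from $\bar Y_\tau$ at time $\tau$ to $k+y_*$ at
time $t_*$. Its speed is at most $6$. The tube of radius $\kappa/8$ around
it corresponds to a part of a strip of $Q$. This part meets no child, since
no child begins before $s=t_*$. Therefore
$(4K_0)^{-1}\le\sigma_i^2\le4K_0$ in the tube. By Lemma \ref{tube} of the
Appendix, given the past at time $\tau$, the process $\bar Y$ stays in the
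tube with probability at least $c(4K_0,\kappa/8)$. In that case
$|\bar Y_{t_*}-k-y_*|\le\kappa/8$, that is, $Y$ enters a first child. Thus
$\gamma=c(4K_0,\kappa/8)\,p_0/2$ has the required property.
\end{proof}

We now fix the parameters. Let $\delta$ be an absolute constant small enough
for Lemmas \ref{block}--\ref{hit}. Decreasing $\gamma$, we may assume that
$1/\gamma$ is an integer greater than one. Given $\vps\in(0,1)$, let $N$ be
the least even integer which is large enough for these lemmas and satisfies
$(\gamma\kappa)^6\delta^3N^\vps\ge2$. Since $G\ge\kappa\delta N$ and
$\rho=\kappa/N$, it follows that
\begin{equation}\label{par}
\gamma^{4+\vps}\rho^2G^{2+\vps}\ge2,\qquad
\kappa^4(\gamma G)^\vps\ge2,\qquad
\kappa^4\gamma^2G\rho^{1-\vps}\ge2 .
\end{equation}
In particular $\gamma G>1$. The number $K=K_0\delta N^2$ is fixed from now
on, and $4K\le e^{C/\vps}$ with an absolute constant $C$.

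\section{A market with an irregular optimal strategy}

Denote by $\cU$ the class of positive periodic functions
$v\in C^\infty([0,T]\times\R^2)$ such that $v(T,\cdot)=1$ and
$\cJ v\in\cC_K$ everywhere. With $v\in\cU$ we associate the volatilities
\begin{equation}\label{vol}
\sigma_i=\sqrt{\alpha_i(\cJ v)},\qquad i=1,2 .
\end{equation}
The range of $\cJ v$ is compact. So by Lemma \ref{sel} these volatilities
are Lipschitz, they satisfy A1) with $\Lambda=4K$, and $v$ is a classical
solution of the corresponding equation \eqref{bel}. For example,
$$
v^0(t,y)=\exp\Big(\frac{p\,(T-t)}{8(1-p)}\Big)
$$
belongs to $\cU$, because $\cJ v^0$ is a positive multiple of $(-1,1,0)$.
Its volatilities are $\sigma_1=\sigma_2=1$, which is the Black--Scholes
model.

For a bounded set $O\subset[0,T]\times\R^2$, $s>0$ and $i=0,1,2$ put
$$
\Delta_i(v;O,s)=\int_{O\cap(O-se_i)}|v(z+se_i)-v(z)|\,dz .
$$

\begin{prop}\label{step}
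Let $v\in\cU$, $\eta>0$ and $L\ge1$. There exist $\tilde v\in\cU$, a closed
periodic set $\Gamma$ and numbers $s_0,s_1,s_2\in(0,1/L)$ such that
$\tilde v=v$ outside $\Gamma$, $|\Gamma|\le\eta$, $|\tilde v-v|\le\eta$, and
the following holds.

{\rm a)} Let $\tilde Y$ solve \eqref{sde} with the volatilities of
$\tilde v$ and any initial point $(t_0,y_0)$. For every interval
$I\subset[t_0,T]$ of length $1/L$
$$
P\Big(\int_I|\partial_1\tilde v(t,\tilde Y_t)|^{2+\vps}dt\ge L\Big)
\ge1-\frac1L .
$$

{\rm b)} For every cube $B\subset[0,T]\times\R^2$ with sides of length $1/L$
parallel to the axes
$$
\int_B|\partial_1\tilde v|^\vps dz\ge L,\qquad
\Delta_i(\tilde v;B,s_i)\ge Ls_i^\vps,\quad i=0,1,2 .
$$
\end{prop}

\begin{proof}
{\it Construction.} By Lemma \ref{block} a) and compactness there is
$\beta\in(0,\frac12)$ with two properties. Every point within distance
$\beta$ of a value of $j^*+J\chi$ lies in $\cA$, and every point within
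distance $\beta$ of a value taken on the strips lies in $\cC_{K_0}$. Note
that $j^*$ is one of the values of $j^*+J\chi$.

Let $O_\eta$ be an open cube of volume at most $\eta/T$ whose closure lies
in $(\frac12,1)\times(0,1)^2$. For each $j$ in the range of $\cJ v$, Lemma
\ref{move} gives $\xi^j\in C_c^\infty(O_\eta)$ and a cell
$Q^j\subset O_\eta$ such that $j+J\xi^j\in\cC_K$ everywhere and
$j+J\xi^j=j^*$ on $Q^j$. Choose $\beta_j\in(0,\beta]$ so that the
$\beta_j$-neighborhood of the range of $j+J\xi^j$ lies in $\cC_K$. Finitely
many of the balls with center $j$ and radius $\beta_j/2$ cover the range of
$\cJ v$, and only their centers are used below.

Let $m$ be a large integer and $r=\gamma^m$, so that $1/r$ is an integer. In
the rest of the proof $c$ and $C$ denote positive constants which may depend
on everything chosen so far, but not on $m$, $I$, $B$ or the initial point.
Consider the boxes
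$$
[\bar t,\bar t+r^2)\times\big(\bar y+[0,r)^2\big),\qquad
\bar t\in r^2\mathbb Z,\quad 0\le\bar t\le T-r^2,\quad
\bar y\in r\mathbb Z^2 .
$$
To each box we assign, in a periodic way, a center $j$ with
$|\cJ v(\bar t,\bar y)-j|<\beta_j/2$. In this box we put
$$
\tilde v(z)=v(z)+r^2\Psi(z'),\qquad \Psi=\xi^j+(u^m)_{Q^j},\qquad
z'=\Big(\frac{t-\bar t}{r^2},\frac{y-\bar y}{r}\Big).
$$
Outside the boxes let $\tilde v=v$. Let $\Gamma$ be the union over all boxes
of the sets $\{z'\in\overline{O}_\eta\}$. Then $\tilde v$ is smooth and
periodic, $\tilde v(T,\cdot)=1$, $\tilde v=v$ outside $\Gamma$ and
$|\Gamma|\le\eta$. By Lemma \ref{casc} a), $|\tilde v-v|\le Cr^2$. For large
$m$ this is less than both $\eta$ and $\frac12\min v$.

The cell $\{z'\in Q^j\}$ will be called the \emph{top cell} of the box.
Generations and depth are counted from it, points outside the top cells are
given depth $0$, and the cells of generation $m$ are called \emph{last
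cells}.

{\it Ellipticity.} Let $z$ be a point of a box and $d$ its depth. We have
$$
\cJ\tilde v(z)-j-J\Psi(z')=\cJ v(z)-j
+\big(F(\tilde v,\partial_1\tilde v)-F(v,\partial_1v)\big)(z)\,e_1 .
$$
Here $|\cJ v(z)-j|\le\beta_j/2+Cr$. Since
$\partial_1\tilde v-\partial_1v=r\,\partial_1\Psi(z')$ and $F$ is quadratic
in its second argument, Lemma \ref{casc} a) gives
$$
|F(\tilde v,\partial_1\tilde v)-F(v,\partial_1v)|
\le C\big(r^2+r|\partial_1\Psi|+r^2|\partial_1\Psi|^2\big)\le CrH^d .
$$
Hence, for all large $m$,
\begin{equation}\label{err}
|\cJ\tilde v(z)-j-J\Psi(z')|<\beta_jH^d .
\end{equation}
Outside the top cell $j+J\Psi=j+J\xi^j$ and $d=0$, so
$\cJ\tilde v\in\cC_K$. In the top cell $j+J\Psi=j^*+J(u^m)_{Q^j}$. We divide
\eqref{err} by $H^d$ and use Lemma \ref{casc} b), c) and the choice of
$\beta$. Since $\cA$ and $\cC_{K_0}$ are cones, we find that
$\cJ\tilde v\in\cA$ in the top cell, and that $\cJ\tilde v\in\cC_{K_0}$ on
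the strips of each cell of generation less than $m$, outside its children.
Thus $\tilde v\in\cU$. By Lemma \ref{sel}, the volatilities of $\tilde v$
satisfy the assumptions of Lemma \ref{hit} for every cell of generation less
than $m$.

{\it The last cells.} Let $\ell$ be the least size of a last cell, so that
$c(\gamma\rho)^m\le\ell\le\rho^m$. The last cells fill at least the fraction
$c\kappa^{4m}$ of each box. By Lemma \ref{casc} c) and \eqref{err}, on these
cells and for large $m$,
\begin{equation}\label{big}
\partial_0\tilde v\ge\tfrac12H^m,\qquad
|\partial_i\tilde v|\ge c(\gamma G)^m,\quad i=1,2 .
\end{equation}
For the second inequality we have used that $\gamma G>1$ and that the
contributions of $v$ and $\xi^j$ are bounded.

{\it Proof of} a). Let $[\bar t,\bar t+r^2]\subset I$ be the time interval
of a layer of boxes. Given $\cF_{\bar t}$, the point
$(\bar t,\tilde Y_{\bar t})$ lies in a known box. By Lemma \ref{tube} and
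scaling, $\tilde Y$ enters the top cell of this box with conditional
probability at least $c$. Now we apply Lemma \ref{hit} $m$ times. At each
step the cells concerned, which descend from the top cell through first
children, are disjoint and have a common base time. So with conditional
probability at least $c\gamma^m$ the path enters a last cell. By Lemma
\ref{tube} again, it then stays in this cell during the whole time interval
of the cell with conditional probability at least $c$. If all this happens,
then by \eqref{big} and \eqref{par}
$$
\int_{\bar t}^{\bar t+r^2}|\partial_1\tilde v(t,\tilde Y_t)|^{2+\vps}dt
\ge c(\gamma\rho)^{2m}(\gamma G)^{(2+\vps)m}\ge c\,2^m .
$$
For large $m$ we have $c\,2^m\ge L$, and $I$ contains at least
$\gamma^{-2m}/(2L)$ such time intervals. By successive conditioning, the
probability that the integral over $I$ is less than $L$ does not exceed
$$
(1-c\gamma^m)^{\gamma^{-2m}/(2L)}\le\exp\big(-c\gamma^{-m}/(2L)\big),
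$$
which tends to zero as $m\to\infty$.

{\it Proof of} b). For large $m$ the boxes contained in $B$ fill at least
half of its volume. Hence, by \eqref{big} and \eqref{par},
$$
\int_B|\partial_1\tilde v|^\vps dz\ge c\kappa^{4m}(\gamma G)^{\vps m}
\ge c\,2^m .
$$
Put $s_0=\ell^2/2$ and $s_1=s_2=\ell/2$. For $z$ in at least half of the
volume of a last cell, the point $z+s_ie_i$ lies in the same cell. By
\eqref{big}, $\partial_i\tilde v$ has constant sign in the cell. Since
$H\rho^2=G\rho$, for such $z$ and each $i=0,1,2$ we get
$|\tilde v(z+s_ie_i)-\tilde v(z)|\ge c(\gamma^2G\rho)^m$. As
$s_i\le\rho^m$, it follows from \eqref{par} that
$$
s_i^{-\vps}\Delta_i(\tilde v;B,s_i)
\ge c\big(\kappa^4\gamma^2G\rho^{1-\vps}\big)^m\ge c\,2^m .
$$
All assertions therefore hold when $m$ is large enough.
\end{proof}

\begin{thm}\label{main}
Let $p,\vps\in(0,1)$ and $T>0$. There exist periodic volatilities
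$\sigma_1,\sigma_2$, equal to $1$ outside a periodic set $\Theta$ with
$|\Theta|<\vps$, which satisfy {\rm A2)} and {\rm A1)} with
$\Lambda=e^{C/\vps}$, where $C$ is an absolute constant, and for which the
following is true.

The value function $v$ for the utility $x^p$ is continuous. Its difference
quotients in $y_1,y_2$ converge locally in Lebesgue measure to functions
$v_1,v_2$. For every initial point $(t_0,y_0)$ these functions are
generalized derivatives of $v$, equation \eqref{bel} holds, and
$\pi_t^*=\hat\pi(t,Y_t)$, with $\hat\pi$ given by \eqref{fb}, is the unique
optimal proportion. Moreover,

{\rm a)} $E\int_{t_0}^T|\pi_t^*|^2dt<\infty$, but almost surely
$$
\int_I|\pi^*_t|^{2+\vps}dt=\infty\qquad\text{for all intervals }
I\subset[t_0,T];
$$

{\rm b)} for every nonempty bounded open set $O\subset(0,T)\times\R^2$
$$
\int_O|\hat\pi(z)|^\vps dz=\infty;
$$

{\rm c)} for every such $O$ and each $i=0,1,2$
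$$
\limsup_{s\downarrow0}\ s^{-\vps}\Delta_i(v;O,s)=\infty .
$$
\end{thm}

\begin{proof}
{\it The coefficients.} Starting from $v^0$, let $v^n$, $\Gamma_n$ and
$s_{n,i}$ be obtained from $v^{n-1}$ by Proposition \ref{step} with $L=n$
and $\eta=\eta_n$. Let $\sigma^n=(\sigma^n_1,\sigma^n_2)$ be the
volatilities \eqref{vol} of $v^n$. Below $C_n$ stands for one of finitely
many constants which are determined by the first $n$ steps and do not depend
on the initial point. We take $\eta_1=\vps/4$, and after the $n$-th step we
choose $\eta_{n+1}\le\eta_n/2$ so small that
\begin{equation}\label{eta}
C_n\eta_{n+1}^{1/6}\le2^{-n}\quad\text{for all these constants},\qquad
4\eta_{n+1}\le\min_is_{n,i}^\vps .
\end{equation}

Put $\Theta_n=\bigcup_{l>n}\Gamma_l$, so that $|\Theta_n|\le2\eta_{n+1}$.
All $v^n$ are at least $\frac12$, and they converge uniformly to a
continuous periodic function $v$ with $|v-v^n|\le2\eta_{n+1}$. Since the
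sets $\Gamma_l$ are closed, each $v^l$ with $l\ge n$ coincides with $v^n$
near every point outside $\Theta_n$. Therefore the limits
$$
\sigma_i=\lim_n\sigma_i^n,\qquad v_i=\lim_n\partial_iv^n,\qquad i=1,2,
$$
exist outside the null set $\bigcap_n\Theta_n$. On this null set let
$\sigma_i=1$ and $v_i=0$. Then A1) holds with $\Lambda=4K\le e^{C/\vps}$,
and
\begin{equation}\label{off}
v=v^n,\qquad v_i=\partial_iv^n,\qquad \sigma=\sigma^n\qquad
\text{outside }\Theta_n .
\end{equation}
In particular, $\sigma_1=\sigma_2=1$ outside $\Theta=\Theta_0$. A difference
quotient of $v$ in $y_i$ coincides with that of $v^n$ outside a periodic set
of measure at most $2|\Theta_n|$. So these quotients converge to $v_i$
locally in measure.

The remaining arguments are the same for all initial points, and we write
them for $t_0=0$.

{\it Strong existence and pathwise uniqueness.} Let $Y^n$ solve \eqref{sde}
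with the Lipschitz coefficients $\sigma^n$. Let $Y'$ be any solution with
the same initial point and the same Brownian motion, on any filtered space,
whose coefficients $\sigma'$ are either $\sigma$ or $\sigma^l$, $l\ge n$.
Then
$$
|\sigma'(t,Y'_t)-\sigma^n(t,Y_t^n)|
\le C_n\big(I_{\Theta_n}(t,Y'_t)+|Y_t'-Y_t^n|\big).
$$
Doob's and Gronwall's inequalities and Lemma \ref{kry} give
\begin{equation}\label{close}
E\sup_{t\le T}|Y_t'-Y_t^n|^2\le C_n\eta_{n+1}^{1/3}.
\end{equation}
By \eqref{eta}, the sequence $Y^n$ converges in this norm to a process $Y$
adapted to the Brownian filtration, and every solution with the coefficients
$\sigma$ coincides with $Y$. Inequality \eqref{close} also holds with $Y$ in
place of $Y'$.

By the It\^o isometry, $\sigma^n(t,Y_t^n)$ converges in $L^2(dt\times dP)$
to a process $\bar\sigma$, and $dY^i_t=\bar\sigma_{i,t}dW^i_t$. Since
$(4K)^{-1}\le\bar\sigma_i^2\le4K$, Lemma \ref{kry} applies to $Y$. Hence
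$$
E\int_0^T|\sigma(t,Y_t)-\sigma^n(t,Y_t^n)|^2dt\le C_n\eta_{n+1}^{1/3}\to0 .
$$
Thus $\bar\sigma_t=\sigma(t,Y_t)$ a.e., and A2) is proved. Lemma \ref{kry}
also shows that $\nu(\bigcap_n\Theta_n)=0$.

{\it The Bellman equation.} Let $\cL$ and $\nu$ correspond to $\sigma$. By
\eqref{off},
$$
\cL v^n=-\sigma_1^2F(v^n,\partial_1v^n)+f_n,\qquad
|f_n|\le C_nI_{\Theta_n},
$$
so $\int|f_n|d\nu\le2^{-n}$ by Lemma \ref{kry} and \eqref{eta}. The It\^o
formula gives $\int\cL v^nd\nu=1-v^n(0,y_0)$. Since $F\ge0$, it follows that
$\sup_n\int|\cL v^n|d\nu<\infty$. Now let $w=v^n-v^l$. Applying the It\^o
formula to $w^2$ and using $w(T,\cdot)=0$, we obtain
$$
\int\sum_{i=1}^2\sigma_i^2(\partial_iw)^2d\nu
\le2\sup|w|\int|\cL w|\,d\nu\to0\qquad\text{as }n,l\to\infty .
$$
Therefore $\partial_iv^n\to v_i$ in $L^2(\nu)$, and consequently
$\cL v^n\to-\sigma_1^2F(v,v_1)$ in $L^1(\nu)$. So $v_1,v_2$ are generalized
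derivatives of $v$, equation \eqref{bel} holds, and $\pi^*$ satisfies
\eqref{L2}. Passing to the limit in the It\^o formula for $v^n(t,Y_t)$, we
see that $V_t=v(t,Y_t)$ satisfies
\begin{equation}\label{bsde}
dV_t=-\frac{p(1-p)}2\,\sigma_1^2(\pi_t^*)^2V_t\,dt
+\sigma_1v_1\,dW_t^1+\sigma_2v_2\,dW_t^2,\qquad V_T=1,
\end{equation}
where all functions are evaluated at $(t,Y_t)$.

{\it Optimality.} Let $X^*=X^{\pi^*}$. From \eqref{bsde} and the equality
$v_1/v=(1-p)\pi^*-\frac12$ we get
\begin{equation}\label{dens}
(X^*)^pV=V_0\,\cE\Big(\int\sigma_1\big(\pi^*-\tfrac12\big)dW^1
+\int\sigma_2\frac{v_2}v\,dW^2\Big).
\end{equation}
The drift in \eqref{bsde} is nonpositive. So the It\^o formula for
$(\sup v-V)^2$ shows that the martingale part of $V$ is in BMO. Since
$V\ge\frac12$, the martingale in \eqref{dens} is in BMO as well, and its
exponential is a uniformly integrable martingale by
\cite[Theorem 2.3]{Kz}. Hence $dP^*=(X_T^*)^pV_0^{-1}dP$ defines a
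probability measure equivalent to $P$. Under $P^*$ the process
$W^*=W^1-\int\sigma_1(\pi^*-\frac12)dt$ is a Brownian motion, and
$dS/S=\sigma_1dW^*+\sigma_1^2\pi^*dt$.

Let $X\ge0$ be any wealth process with $X_0=1$, and write
$dX=\vartheta\,dS/S$. Then
\begin{equation}\label{ratio}
d(X/X^*)=\frac{\vartheta-\pi^*X}{X^*}\,\sigma_1\,dW^* ,
\end{equation}
so $X/X^*$ is a nonnegative local martingale under $P^*$. By Jensen's
inequality
$$
EX_T^p=V_0\,E^*(X_T/X_T^*)^p\le V_0,
$$
with equality if and only if $X=X^*$. Thus $v$ is the value function, and
$\pi^*$ is the optimal proportion, unique up to $dt\times dP$-null sets.

{\it Irregularity.} Since $v$ is bounded, it suffices to prove the
divergence in a) and b) with $v_1$ in place of $\hat\pi$. The function
$|\partial_1v^n|^{2+\vps}$ is bounded and Lipschitz. So, by \eqref{off}, for
any interval $I$
$$
\int_I|v_1(t,Y_t)|^{2+\vps}dt
\ge\int_I|\partial_1v^n(t,Y_t^n)|^{2+\vps}dt-Z_n,
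$$
where
$$
Z_n=C_n\Big(\sup_{t\le T}|Y_t-Y_t^n|+\int_0^TI_{\Theta_n}(t,Y_t)\,dt\Big).
$$
By \eqref{close}, Lemma \ref{kry} and \eqref{eta} we have $EZ_n\le2^{-n}$.
Proposition \ref{step} a) now gives, for all large $n$,
$$
P\Big(\int_I|v_1(t,Y_t)|^{2+\vps}dt\ge n-1\Big)\ge1-\frac1n-2^{-n}.
$$
Hence the integral is infinite almost surely. Applying this to all intervals
with rational endpoints we obtain a).

For all large $n$ the set $O$ contains a cube $B$ of side $1/n$. By
Proposition \ref{step} b), \eqref{off} and \eqref{eta},
\begin{gather*}
\int_O|v_1|^\vps dz\ge\int_B|\partial_1v^n|^\vps dz-C_n\eta_{n+1}\ge n-1,\\
\Delta_i(v;O,s_{n,i})\ge\Delta_i(v^n;B,s_{n,i})-4\eta_{n+1}
\ge(n-1)s_{n,i}^\vps .
\end{gather*}
Since $s_{n,i}\to0$, this proves b) and c).
\end{proof}

\begin{rem}
If the distributional derivative $\partial_iv$ were a locally finite measure
on some open set, we would have $\Delta_i(v;O,s)=O(s)$ for every ball $O$
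whose closure lies in that set. By c) this happens for none of $i=0,1,2$.
So the generalized derivatives of \cite[Theorem 5.1]{MT} are, in this
market, nowhere derivatives in the sense of distributions.
\end{rem}

\begin{rem}
The integrability of the optimal feedback depends on using the exact
volatilities. If $\sigma_1,\sigma_2$ are reset to $1$ on the small set
$\Theta$, the state process started at $(0,y_0)$ becomes $y_0+W$. Its
density is locally bounded below for $t>0$, so by b)
$E\int_I|\hat\pi(t,y_0+W_t)|^\vps dt=\infty$ for every interval $I$.
\end{rem}

\section{Utility loss for bounded and piecewise constant proportions}

Consider the market of Theorem \ref{main} started at a point $(0,y_0)$. Let
$\Pi_n^{\rm b}$ be the class of predictable proportions with $|\pi|\le n$.
Let $\Pi_n^{\rm c}$ be the class of predictable proportions whose paths are
constant on each interval $(kT/n,(k+1)T/n]$, $0\le k<n$. The loss caused by
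the restriction to a class $\Pi$ is
$$
D(\Pi)=v(0,y_0)-\sup_{\pi\in\Pi}E(X_T^\pi)^p .
$$
In the Black--Scholes model both losses vanish for large $n$.

\begin{cor}\label{loss}
In the market of Theorem \ref{main}, for every $\theta>\vps$,
$$
\limsup_{n\to\infty}n^\theta D(\Pi_n^{\rm b})=\infty,\qquad
\limsup_{n\to\infty}n^\theta D(\Pi_n^{\rm c})=\infty .
$$
\end{cor}

\begin{proof}
Denote by $\|\cdot\|_a$ the norm of $L^a([0,T])$. By \eqref{ratio},
$X^\pi/X^*=\cE(M)$ with $M=\int\sigma_1(\pi-\pi^*)dW^*$. Since
$$
\cE(M)^p=\cE(\sqrt p\,M)^{\sqrt p}\,\big(e^{-p\la M\ra/2}\big)^{1-\sqrt p},
$$
H\"older's inequality gives
$E(X_T^\pi)^p\le V_0\big(E^*e^{-p\la M\ra_T/2}\big)^{1-\sqrt p}$. Using the
inequality $1-x^a\ge a(1-x)$ for $x,a\in[0,1]$, we obtain
\begin{equation}\label{coer}
V_0-E(X_T^\pi)^p\ge c\,E^*\big(1\wedge\|\pi-\pi^*\|_2^2\big),
\end{equation}
where $c>0$ does not depend on $\pi$.

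Suppose that $D(\Pi_n)=O(n^{-\theta})$ for one of the two sequences of
classes. By \eqref{coer} there are $\pi^k\in\Pi_{2^k}$ with
$E^*(1\wedge\|\pi^k-\pi^*\|_2^2)\le C2^{-k\theta}$. Take
$\theta'\in(\vps,\theta)$. By the Borel--Cantelli lemma, almost surely
$\|\pi^k-\pi^*\|_2^2\le2^{-k\theta'}$ for all large $k$. For these $k$ the
differences $d_k=\pi^{k+1}-\pi^k$ satisfy
$$
\|d_k\|_2^2\le4\cdot2^{-k\theta'},\qquad \|d_k\|_\infty\le C2^k .
$$
For the classes $\Pi^{\rm b}$ the second bound holds by definition, and for
the classes $\Pi^{\rm c}$ it follows from
$\|d_k\|_\infty^2\le2^{k+1}T^{-1}\|d_k\|_2^2$. Hence
$\|d_k\|_{2+\vps}^{2+\vps}\le C2^{-k(\theta'-\vps)}$, and the series
$\sum_k\|d_k\|_{2+\vps}$ converges. Thus $\|\pi^*\|_{2+\vps}<\infty$ almost
surely, which contradicts Theorem \ref{main} a).
\end{proof}

\appendix

\section{}

We prove two known estimates in the form in which they were used. In both of
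them $Y=(Y^1,Y^2)$ satisfies $dY^i_s=\sigma_{i,s}dW_s^i$, where $W$ is a
Brownian motion with respect to some filtration $(\cF_s)$ and
$\sigma_1,\sigma_2$ are positive progressively measurable processes. The
first estimate is a special case of the support theorem (see
\cite[Section I.8]{Bass}).

\begin{lem}\label{tube}
Let $A\ge1$ and $\varrho>0$. Let $s_1\in(0,1]$ and $a\in\R^2$, $|a|\le A$,
be $\cF_0$-measurable, and let $\tau$ be the first time at which
$|Y_s-Y_0-as|=\varrho$. If $A^{-1}\le\sigma_{i,s}^2\le A$ for
$s<\tau\wedge s_1$, then $P(\tau>s_1|\cF_0)\ge c(A,\varrho)>0$.
\end{lem}

\begin{proof}
Replacing $\sigma_i$ by $1$ from the time $\tau\wedge s_1$ on, we may assume
that the bounds hold on $[0,1]$, and it suffices to estimate
$P(\tau>1|\cF_0)$. Let $P'$ have the density
$\cE_1(\sum_i\int a_i\sigma_i^{-1}dW^i)$. The conditional second moment of
this density is at most $e^{2A^3}$. Under $P'$ the coordinates of
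$Z_s=Y_s-Y_0-as$ are orthogonal martingales with volatilities $\sigma_i$.
Let $\lambda$ be the least positive number with $\cos\lambda\varrho=0$. By
the It\^o formula the process
$e^{A\lambda^2s}\cos(\lambda Z_s^1)\cos(\lambda Z_s^2)$, stopped at $\tau$,
is a $P'$-submartingale. It starts at $1$ and vanishes at $\tau$, so
$P'(\tau>1|\cF_0)\ge e^{-A\lambda^2}$. By the Cauchy--Schwarz inequality
$P(\tau>1|\cF_0)\ge e^{-2A\lambda^2-2A^3}$.
\end{proof}

\begin{lem}\label{kry}
If $A^{-1}\le\sigma_i^2\le A$ on $[0,T]$, then for every periodic Borel set
$\Gamma\subset[0,T]\times\R^2$
$$
E\int_0^TI_\Gamma(t,Y_t)\,dt\le C(A,T)\,|\Gamma|^{1/3}.
$$
\end{lem}

\begin{proof}
Krylov's estimate \cite[Chapter 2, Section 2]{Kr} states that, if $\tau$ is
the exit time of $Y$ from a bounded domain $D\subset\R^2$ and $f\ge0$ is a
Borel function, then
$$
E\int_0^{\tau\wedge T}f(t,Y_t)\,dt
\le C(A,\operatorname{diam}D)\,\|f\|_{L^3([0,T]\times D)} .
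$$
Let $\tau_0=0$ and let $\tau_{n+1}$ be the first time after $\tau_n$ at
which $|Y_t-Y_{\tau_n}|=1$, or $T$ if there is no such time. On
$\{\tau_n<T\}$, given $\cF_{\tau_n}$, the expected time spent in $\Gamma$
between $\tau_n$ and $\tau_{n+1}$ is at most $C(A)|\Gamma|^{1/3}$. It
remains to note that
\[
\sum_{n\ge1}P(\tau_n<T)\le\sum_{n\ge1}\sum_{i=1}^2
E\big(Y^i_{\tau_n}-Y^i_{\tau_{n-1}}\big)^2\le2AT . \qedhere
\]
\end{proof}

\end{document}
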